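# THE APPROXIMATION THRESHOLD FOR LARGE DISCRETE TEAMS WITH NONNEGATIVE CONCAVE REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study team decision problems in which actions come from a finite set $U$ of vectors and the reward is nonnegative and jointly concave in the actions. Let $1-\rho(U)$ be the supremum of the scales of copies of the convex hull of $U$ which fit inside the hull and contain no action. We give a polynomial-time algorithm with approximation ratio $\rho(U)$ for any number of decision makers. We prove, for every $U$, that any larger ratio is NP-hard to achieve for some fixed number of decision makers. For $q$ equally spaced actions this threshold is $(q-2)/(q-1)$. If P $\ne$ NP, the best ratio is $1-(1+o(1))/q$ as $q\to\infty$ already for three decision makers, and also for two under the Unique Games Conjecture. The previous guarantee for two decision makers tends to $1/2$.

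**Key words.** team theory, decentralized control, discrete concavity, hardness of approximation

**AMS subject classifications.** 93A14, 68Q17, 68W25

## 1. Introduction

A team is a group of decision makers who share one objective but act on different observations. In many engineered teams the objective is concave, while the available actions are discrete. A transmitter, for example, may have only a few power levels, and a scheduler may have to divide whole units of a resource. This paper determines how much of the computational benefit of concavity survives such a restriction.

The model goes back to Marschak [12]. Radner [16] proved that, for continuous actions and suitably regular concave rewards, a policy is optimal whenever no single decision maker can improve it. For finite action sets and general rewards, Tsitsiklis and Athans [22] proved NP-hardness. De Waal and van Schuppen [6] sought a discrete version of Radner's theory using multimodularity, and Bauso and Pesenti [3] gave conditions under which person-by-person optimization succeeds with binary actions. Other work establishes the asymptotic optimality of quantized policies [20] and additive approximations by linear programs [19].

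The closest earlier work is that of Cogill and Lall [5]. They considered two decision makers whose nonnegative reward agrees with a concave function on a grid. They showed that this problem is NP-hard, and for $q$ actions each they obtained the ratio $1/2-1/(2q)$. They also noted that their approach gives guarantees which deteriorate exponentially with the size of the team. We know of no earlier guarantee for this class which exceeds $1/2$ for large $q$. Raghavendra's theorem [17] identifies an optimal semidefinite algorithm for constraint satisfaction problems under the Unique Games Conjecture, but it does not evaluate the ratio.

This leaves open whether the ratio can approach one as the grid is refined, whether it must vanish for large teams, and what the best ratio is. The answers are expressed by a geometric quantity $\rho(U)$, which measures the largest hole in the action set $U$. Write $[q]=\{1,\dots,q\}$. For nonnegative concave rewards, we prove the following.

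- A polynomial-time algorithm achieves the ratio $\min_i\rho(U_i)$ for any number of decision makers with finite action sets $U_i\subset\mathbb Q^{d_i}$. For the action set $[q]$ this ratio is $1-1/(q-1)$.
- For every finite $U$ and every ratio greater than $\rho(U)$, there is a fixed team size for which that ratio is NP-hard to achieve. Thus $\rho(U)$ is the exact threshold for large teams. When $U$ is a set of scalars, two decision makers suffice if each chooses a long enough vector with entries in $U$.
- For the action set $[q]$, the loss of our algorithm is optimal up to a factor $1+o(1)$, as $q\to\infty$, even for small teams. For three or more decision makers this assumes only P $\neq$ NP. For two, which is the problem of [5], it also assumes the Unique Games Conjecture [9], a proof of which has recently been announced [14].

The paper is organized as follows. Section 2 defines the problem and $\rho(U)$ and proves the general hardness theorem. Section 3 gives the matching algorithm. Section 4 treats teams of two and three.

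## 2. Problem formulation and complexity

Each of $n$ decision makers sees one component of the state $y=(y_1,\dots,y_n)$ and selects a vector from a finite set. The reward may depend on the state in any way. Its dependence on the actions is restricted as follows.

DEFINITION 2.1. *A function on a finite set $S\subset\mathbb R^d$ is* concave *if it is the restriction of a concave function on* $\operatorname{conv}S$.

This is the class in [5, Definition 4.1], where it is called multimodular. We avoid that name because the concave version of Hajek's class [8] is strictly smaller. For example, every function on $\{0,1\}^2$ is concave, while Hajek's inequalities require $f(0,0)+f(1,1)\le f(0,1)+f(1,0)$. Our hardness results concern the class of Definition 2.1.

**Concave Team Decision Problem.** *The input consists of finite sets $Y_1,\dots,Y_n$, finite sets $U_i\subset\mathbb Q^{d_i}$, and a table $c:\prod_iY_i\times\prod_iU_i\to\mathbb Q_+$ with $c(y,\cdot)$ concave for every $y$. The task is to choose rules $\gamma_i:Y_i\to U_i$ maximizing*

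$$J(\gamma)=\sum_y c\big(y,\gamma_1(y_1),\dots,\gamma_n(y_n)\big).$$

State probabilities are absorbed into $c$, and $J^*$ denotes the optimal value. We write $\mathrm{CTDP}(n,U)$ for the problem with $n$ fixed and every $U_i$ equal to a fixed set $U$. Let $\alpha_n(U)$ be the supremum of those $\alpha$ for which a deterministic polynomial-time algorithm for $\mathrm{CTDP}(n,U)$ always achieves $J(\gamma)\ge\alpha J^*$. It is nonincreasing in $n$, since we can add decision makers who do not affect the reward. All action sets have at least two elements.

DEFINITION 2.2. *Let $K=\operatorname{conv}U$. For $x\in K$ and $u\in U$, put*

$$\lambda(x,u)=\max\{\theta\in[0,1]: u\in\theta x+(1-\theta)K\},\qquad \rho(U)=\inf_{x\in K}\max_{u\in U}\lambda(x,u).$$

The set $\theta x+(1-\theta)K$ is a copy of $K$ which shrinks toward $x$ as $\theta$ grows. It contains $u$ exactly when $\theta\le\lambda(x,u)$. So $1-\rho(U)$ is the supremum of the scales of such copies which contain no action. (On the interior of $K$, $-\ln\lambda$ is the classical Funk distance.) For common action sets, $\rho$ has a closed form.

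LEMMA 2.3.

(a) *If $U\subset\mathbb Q$, then $1-\rho(U)$ is the largest gap between consecutive actions divided by $\max U-\min U$. In particular, $\rho([q])=(q-2)/(q-1)$.*

(b) $\rho(U\times U')=\min\{\rho(U),\rho(U')\}$.

(c) *If $U=\{u\in\mathbb Z_+^d:\sum_ju_j=R\}$ for an integer $R\ge d-1\ge1$, then $\rho(U)=1-(d-1)/R$.*

*Proof.* For (a), rescale so that $K=[0,1]$. The sets $\theta x+(1-\theta)K$ are then the closed subintervals of length $1-\theta$. All of them meet $U$ exactly when $1-\theta$ is at least the largest gap.

Part (b) follows from $\lambda((x,x'),(u,u'))=\min\{\lambda(x,u),\lambda(x',u')\}$.

In (c), $\lambda(x,u)\ge\theta$ means that $u\ge\theta x$ componentwise. Such an action exists exactly when $\sum_j\lceil\theta x_j\rceil\le R$. If $\theta R=R-d+1$, this sum is less than $R+1$. If $\theta R>R-d+1$, choose $x$ with $\theta x_1>R-d+1$ and all other entries positive. The sum is then at least $R+1$. ∎

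Our reductions start from LABEL COVER. An instance is a bipartite graph $(A,B,E)$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. The *value* is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem [1] and parallel repetition [18].

> For every $\eta>0$ there is a finite set $\Sigma$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\eta$.

To turn a constraint into a concave reward, we use the smallest nonnegative concave function which equals one on the permitted actions. For nonempty $Z\subseteq U^N$ and $z\in K^N$, define

$$f_Z(z)=\max\{\theta\in[0,1]: z\in\theta\operatorname{conv}Z+(1-\theta)K^N\},$$

and let $f_\emptyset=0$.

LEMMA 2.4. *The function $f_Z$ is concave, takes values in $[0,1]$, is rational on $U^N$, and equals $1$ on $Z$. If $z\in U^N$ and $f_Z(z)\ge\theta>0$, then some $\bar z\in\operatorname{conv}Z$ satisfies $\lambda(\bar z_i,z_i)\ge\theta$ for all $i$.*

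*Proof.* The graph of $f_Z$ is the upper boundary of the rational polytope spanned by $Z\times\{1\}$ and $U^N\times\{0\}$. This gives the first statement. For the second, write $z=\theta'\bar z+(1-\theta')z'$ with $\theta'=f_Z(z)$, $\bar z\in\operatorname{conv}Z$, and $z'\in K^N$, and read this equation one component at a time. ∎

We can now state the main hardness result. The idea is that a hole in $U$ forces any sufficiently good policy to commit to a short list of labels, whose length depends only on the hole.

THEOREM 2.5. *Let $U\subset\mathbb Q^d$ be finite and let $\rho(U)<\alpha<1$. There is an $n$ such that, for $\mathrm{CTDP}(n,U)$, it is NP-hard to distinguish $J^*=1$ from $J^*\le\alpha$.*

*Proof.* We use a long code over $U$, as in [4], together with an agreement argument of the kind introduced by Feige [7].

*Step 1: The hole.* Choose $\theta$ with $\rho(U)<\theta<\alpha$, and put $\epsilon=\alpha-\theta$. There is a point $x^*\in K$ with $\lambda(x^*,u)<\theta$ for every $u\in U$. Each set

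$$K_u=\{x\in K:u\in\theta x+(1-\theta)K\}=\{x\in K:\lambda(x,u)\ge\theta\} \tag{2.1}$$

is compact and convex, contains $u$, and omits $x^*$. By separation, there is an affine function $h_u$ with

$$h_u(x^*)=0,\qquad h_u\ge1\ \text{ on }K_u.$$

Let $\nu$ be a distribution on $U$ with mean $x^*$. Set

$$H=\max_{u,u'\in U}|h_u(u')|,\qquad L=4H^2|U|,\qquad m=\lfloor2H\rfloor+1,\qquad\eta=\frac{\epsilon}{m^2L^2}.$$

These constants depend only on $U$, $\alpha$, and the choices just made. Now take a LABEL COVER instance with this $\eta$, and let $\Sigma$ be its label set.

*Step 2: Short lists.* Let $w\in U^\Sigma$ have independent components with law $\nu$. For any table $g:U^\Sigma\to U$, define

$$\beta_\sigma(g)=\mathbb E_w\big[h_{g(w)}(w_\sigma)\big],\qquad S(g)=\{\sigma\in\Sigma:\beta_\sigma(g)\ge1/2\}.$$

For fixed $u$, the variables $h_u(w_\sigma)$ are independent, have mean zero, and are bounded in absolute value by $H$. With $S=S(g)$, it follows that

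$$\frac{|S|^2}{4}\le\mathbb E_w\Big[\Big(\sum_{\sigma\in S}h_{g(w)}(w_\sigma)\Big)^2\Big]\le\sum_{u\in U}\mathbb E_w\Big[\Big(\sum_{\sigma\in S}h_u(w_\sigma)\Big)^2\Big]\le|U|\,|S|\,H^2.$$

Hence $|S(g)|\le L$ for every $g$.

*Step 3: The team.* There is one decision maker for each pair $(j,w)\in[m]\times U^\Sigma$, so $n=m|U|^{|\Sigma|}$ is a constant. Draw a random *star* $\mathbf e=(e_1,\dots,e_m)$ as follows. Let $b\in B$ be the endpoint of a uniformly random edge, and let $e_j=(a_j,b)$ be independent uniformly random edges at $b$. Decision maker $(j,w)$ observes $a_j$.

Call $\boldsymbol\sigma\in\Sigma^m$ *consistent* for $\mathbf e$ if $\pi_{e_1}(\sigma_1)=\dots=\pi_{e_m}(\sigma_m)$. Define $z^{\boldsymbol\sigma}\in U^n$ by $z^{\boldsymbol\sigma}_{(j,w)}=w_{\sigma_j}$, and let $Z(\mathbf e)$ be the set of these vectors over all consistent $\boldsymbol\sigma$. Put

$$c(y,z)=\sum_{\mathbf e\text{ producing observations }y}\Pr(\mathbf e)\,f_{Z(\mathbf e)}(z).$$

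By Lemma 2.4 this is an instance of $\mathrm{CTDP}(n,U)$. It can be written down in polynomial time, since $m$, $n$, and $\Sigma$ are fixed. The value $J(\gamma)$ is the expectation of $f_{Z(\mathbf e)}$ at the chosen actions, so $J^*\le1$.

Suppose a labeling satisfies every edge. On observing $a$, let decision maker $(j,w)$ play the component of $w$ indexed by the label of $a$. The joint action always lies in $Z(\mathbf e)$, so $J^*=1$.

*Step 4: Recovering a labeling.* Suppose $J(\gamma)>\alpha$. Define tables $g_{j,a}(w)=\gamma_{(j,w)}(a)$ and lists $S_{j,a}=S(g_{j,a})$. With probability greater than $\epsilon$, the star earns a reward $f_{Z(\mathbf e)}$ of at least $\theta$. Fix such a star. By Lemma 2.4, there is a distribution on its consistent tuples such that

$$\mathbb E_{\boldsymbol\sigma}[w_{\sigma_j}]\in K_{g_{j,a_j}(w)}\qquad\text{for all }j\text{ and }w.$$

Apply the affine function $h_{g_{j,a_j}(w)}$ and average over $w$. This gives

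$$1\le\mathbb E_{\boldsymbol\sigma}\big[\beta_{\sigma_j}(g_{j,a_j})\big]\le\tfrac12+H\Pr_{\boldsymbol\sigma}\big(\sigma_j\in S_{j,a_j}\big).$$

The expected number of $j$ with $\sigma_j\in S_{j,a_j}$ is therefore at least $m/(2H)>1$. Some consistent tuple thus has two such indices $j\ne k$, and for these

$$\pi_{e_j}(S_{j,a_j})\cap\pi_{e_k}(S_{k,a_k})\ne\emptyset. \tag{2.2}$$

Consequently there is a fixed pair $j\ne k$ for which (2.2) holds with probability greater than $\epsilon/m^2$ over the star.

Label each $a\in A$ with a uniformly random element of $S_{j,a}$. For each $b\in B$, choose a uniformly random edge $e'=(a',b)$, and label $b$ with the image under $\pi_{e'}$ of a uniformly random element of $S_{k,a'}$. Use an arbitrary label when a list is empty. For a uniformly random edge $e=(a,b)$, the pair $(e,e')$ has the same law as $(e_j,e_k)$. The expected fraction of satisfied edges therefore exceeds $\epsilon/(m^2L^2)=\eta$. So instances of value at most $\eta$ give $J^*\le\alpha$. ∎

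When $J^*=1$ in this construction, the optimal policy earns the largest possible reward in every state. The problem is thus hard even for teams which lose nothing by being decentralized.

## 3. An approximation algorithm

A natural approach is to solve a continuous concave team problem and round the resulting actions. The usual rounding rules, however, can lose almost all of the reward in a given state. Take $U=[q]$ and the reward $\min_i(x_i-1)$. The point $(1.4,\dots,1.4)$ earns $0.4$. The nearest joint action earns nothing, and independent unbiased rounding earns $0.4^n$ on average.

We instead round $x$ to the action which maximizes $\lambda(x,u)$. For the sets in Lemma 2.3(c), this is the criterion used by Pukelsheim and Rieder [15] to round an experimental design, and inequality (3.1) below is the analogue of their efficiency bound. It suits teams because the losses of separate decision makers do not accumulate.

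ALGORITHM 3.1.

1. *Solve the following linear program in the variables $p_y(u)\ge0$ and $x_i(y_i)\in\mathbb R^{d_i}$, where $u$ ranges over $\prod_iU_i$:*

$$\begin{aligned}\text{maximize}\quad&\sum_y\sum_up_y(u)\,c(y,u)\\ \text{subject to}\quad&\sum_up_y(u)=1,\qquad\sum_up_y(u)\,u_i=x_i(y_i)\qquad\text{for all }y,i.\end{aligned}$$

2. *For all $i$ and $y_i$, choose $\gamma_i(y_i)\in\operatorname{argmax}_{u_i\in U_i}\lambda(x_i(y_i),u_i)$, with $\lambda$ taken relative to $K_i=\operatorname{conv}U_i$.*

THEOREM 3.2. *For the Concave Team Decision Problem with any number of decision makers, Algorithm 3.1 runs in time polynomial in the input size and returns a policy with*

$$J(\gamma)\ge\Big(\min_i\rho(U_i)\Big)J^*.$$

*Proof.* The program in step 1 has polynomial size. Each $\lambda(x,u_i)$ is also the value of a linear program: it is the largest weight on $x$ in a representation of $u_i$ as a convex combination of $x$ and points of $U_i$. This proves the claim about running time. Every policy gives a feasible solution in which each $p_y$ is a point mass, so the value in step 1 is at least $J^*$.

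Let $\theta=\min_i\rho(U_i)$. By the definition of $\rho$, there are points $x_i'(y_i)\in K_i$ with

$$\gamma_i(y_i)=\theta x_i(y_i)+(1-\theta)x_i'(y_i).$$

The coefficient $\theta$ is the same for every $i$. The joint actions therefore satisfy $\gamma(y)=\theta x(y)+(1-\theta)x'(y)$, with $x'(y)\in\prod_iK_i=\operatorname{conv}\prod_iU_i$.

Let $g_y$ be a concave extension of $c(y,\cdot)$. It is nonnegative on $\prod_iU_i$, and hence on the convex hull of this set. Thus

$$c(y,\gamma(y))\ge\theta g_y(x(y))+(1-\theta)g_y(x'(y))\ge\theta g_y(x(y)). \tag{3.1}$$

Jensen's inequality gives $g_y(x(y))\ge\sum_up_y(u)c(y,u)$. Summing over $y$ completes the proof. ∎

Together with Theorem 2.5, this determines the threshold for every action set.

COROLLARY 3.3. *If* P $\ne$ NP, *then $\lim_{n\to\infty}\alpha_n(U)=\rho(U)$ for every finite $U\subset\mathbb Q^d$. In particular,*

$$\lim_{n\to\infty}\alpha_n([q])=\frac{q-2}{q-1}.$$

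With two actions, then, no positive ratio holds for all team sizes. With three equally spaced actions the threshold is $1/2$, and with eleven it is $9/10$.

Inequality (3.1) holds state by state, and step 2 is a fixed quantizer which does not depend on the reward. So the quantizer also applies to nonnegative concave teams with infinite observation spaces. Whenever a person-by-person optimal continuous policy is globally optimal, as in [16], quantizing it gives a discrete policy within the factor $\min_i\rho(U_i)$ of optimal.

A full reward table is not essential either. Suppose the states with nonzero reward are listed, and each $g_y$ is given as a minimum of rational affine functions which are nonnegative on $\prod_iK_i$. Step 1 can then be replaced by the linear program which maximizes $\sum_yg_y(x(y))$. The running time is polynomial in the length of this description, even when $n$ is large.

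## 4. Approximation ratio for small teams

The teams in Theorem 2.5 are large. We now show that small teams are as hard in two regimes: when each decision maker sets many variables, and, to first order, when a single variable has many levels.

For the first regime, recall from Lemma 2.3 that $\rho(U^D)=\rho(U)$. The proof decodes labels from the variables on which a Boolean function depends, as in [2].

THEOREM 4.1. *Let $U\subset\mathbb Q$ be finite and let $\rho(U)<\alpha<1$. There is a $D$ such that, for $\mathrm{CTDP}(2,U^D)$, it is NP-hard to distinguish $J^*=1$ from $J^*\le\alpha$.*

*Proof.* Rescale so that $\min U=0$ and $\max U=1$. Choose $\theta$, $\epsilon$, $x^*$, and the sets $K_u$ as in Step 1 of the proof of Theorem 2.5. Then $0<x^*<1$. Each $K_u$ is a closed interval on the same side of $x^*$ as $u$. Let $\delta>0$ be the distance from $x^*$ to $\bigcup_uK_u$.

Take a LABEL COVER instance with $\eta=2\delta\epsilon$. Let $D=2^{|\Sigma|}$, and index the entries of an action by sets $T\subseteq\Sigma$. For a uniformly random edge $e=(a,b)$, the first decision maker observes $a$ and the second observes $b$. The reward is $f_{Z(e)}$, where $Z(e)\subseteq U^{2D}$ consists of the vectors

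$$\Big(\big(\mathbf 1[\sigma\in T]\big)_T,\ \big(\mathbf 1[\pi_e(\sigma)\in T]\big)_T\Big),\qquad\sigma\in\Sigma.$$

A labeling which satisfies every edge gives $J^*=1$.

Suppose $J(\gamma)>\alpha$. For each vertex $v$, let $\chi_v(T)$ be $1$ if entry $T$ of the action taken at $v$ exceeds $x^*$, and $0$ otherwise. Let $S_v$ be the set of labels on which the Boolean function $\chi_v$ depends.

More than an $\epsilon$ fraction of the edges earn at least $\theta$. For such an edge, Lemma 2.4 gives a distribution $p$ on $\Sigma$ with $p(T)\in K_{\gamma_1(a)_T}$ and $p(\pi_e^{-1}T)\in K_{\gamma_2(b)_T}$ for all $T$. It follows that

$$|p(T)-x^*|\ge\delta,\qquad\chi_a(T)=\mathbf 1[p(T)>x^*],\qquad\chi_b(T)=\chi_a(\pi_e^{-1}T).$$

The first two relations show that $p(\sigma)\ge2\delta$ for $\sigma\in S_a$, so $|S_a|\le1/(2\delta)$. The third shows that $S_b\subseteq\pi_e(S_a)$. Also $S_b\ne\emptyset$, since $\chi_b(\emptyset)=0$ and $\chi_b(\Sigma)=1$.

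Label each vertex independently and uniformly from $S_v$ when this set is nonempty. Each of the edges above is satisfied with probability at least $2\delta$. The value of the instance therefore exceeds $\eta$. ∎

We turn to the scalar action set $[q]$. Here a reward term sees only two or three numbers, so it cannot test a whole codeword. Instead we read actions on two scales. Most actions are read as numbers $s\in[-1,1]$, and the others as odd integers $t$. The best value of $|t-s|$ is $1-|s|$. A concave reward can therefore pay for making $|s|$ large, at a cost of only about $q$ in the constant needed to keep it nonnegative. The task becomes that of approximately solving linear equations with a solution far from zero, a type of problem studied by Khot and Moshkovitz [11].

To state this precisely, let $V$ be a finite set with a probability vector $\mu$, and consider

$$\Psi(s)=\sum_{v\in V}\mu(v)|s(v)|-\sum_k\omega_k|\ell_k(s)|,\qquad\ell_k(s)=\kappa_{k0}+\sum_{i=1}^n\kappa_{ki}\,s(v_{ki}). \tag{4.1}$$

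Here all data are rational, $\omega_k\ge0$, $|\kappa_{ki}|\le1$ for $0\le i\le n$, and the $v_{ki}\in V$ need not be distinct. Write $M=\sum_k\omega_k$, and let $\Psi^*$ be the maximum of $\Psi$ over $\{-1,1\}^V$.

LEMMA 4.2. *Let $n\in\{2,3\}$, and suppose $\mathrm{CTDP}(n,[q])$ has a polynomial-time algorithm with ratio $\alpha$. Then, given* (4.1), *one can find in polynomial time an $s\in[-1,1]^V$ with*

$$\Psi(s)\ge\Psi^*-(1-\alpha)(q+1+8M).$$

*Proof.* Decision maker $n$ observes an element $v\in V$. Its action $j$ is read as $s(v)=(2j-q-1)/(q-1)\in[-1,1]$. Each decision maker $i<n$ may observe an index $k$, and its action is then read in the same way as a number $s_i(k)$. Decision maker $1$ may instead observe an element $v\in V$, and its action $j$ is then read as

$$t(v)=2j-2\lfloor q/2\rfloor-1.$$

This is an odd integer with $|t(v)|\le q$. Both readings are affine in $j$, and both can take the values $\pm1$.

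Let $\tilde\ell_k$ be $\ell_k$ with $s(v_{ki})$ replaced by $s_i(k)$ in positions $i<n$. Define

$$J=\sum_v\mu(v)\big(q+1-|t(v)-s(v)|\big)+\sum_k\omega_k\Big(8-|\tilde\ell_k|-\sum_{i<n}|s_i(k)-s(v_{ki})|\Big).$$

We have $|\tilde\ell_k|\le4$, and each of the at most two other absolute values in the last bracket is at most $2$. Dividing the constant $8$ among them writes $J$ as a sum of nonnegative concave terms. Each term involves at most one observation of each decision maker. Assign it to any one state containing those observations. This gives an instance of $\mathrm{CTDP}(n,[q])$.

Let $C=q+1+8M$, so that $J^*\le C$. Since $t(v)$ is odd, $|t(v)-s(v)|\ge1-|s(v)|$. The triangle inequality gives

$$|\tilde\ell_k|+\sum_{i<n}|s_i(k)-s(v_{ki})|\ge|\ell_k(s)|.$$

Every policy therefore satisfies $J\le C-1+\Psi(s)$. Equality holds when $s\in\{-1,1\}^V$, $t=s$, and $s_i(k)=s(v_{ki})$. Hence $J^*\ge C-1+\Psi^*$, and the policy returned by the algorithm satisfies

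$$C-1+\Psi(s)\ge\alpha J^*\ge J^*-(1-\alpha)C\ge C-1+\Psi^*-(1-\alpha)C.\qquad∎$$

With three decision makers, the forms $\ell_k$ can express that the variables describe probability distributions on labels.

THEOREM 4.3. *Assume* P $\ne$ NP. *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $n\ge3$ and $q\ge2$,*

$$1-\frac1{q-1}\le\alpha_n([q])\le1-\frac{1-\epsilon}{q+C_\epsilon}.$$

*In particular, $\alpha_n([q])=1-(1+o(1))/q$ as $q\to\infty$, uniformly in $n\ge3$.*

*Proof.* The lower bound follows from Theorem 3.2. For the upper bound we may take $n=3$ and $\epsilon$ rational. Take a LABEL COVER instance with $\eta=\epsilon^2/2$. Introduce a variable $s(v,T)\in[-1,1]$ for every vertex $v$ and every $T\subseteq\Sigma$. To an edge $e=(a,b)$ attach the forms

$$\begin{aligned}&s(v,T)+s(v,T')-s(v,T\cup T')+1&&\text{for }v\in\{a,b\},\ T\cap T'=\emptyset,\\&s(v,\Sigma)-1&&\text{for }v\in\{a,b\},\\&s(a,\pi_e^{-1}T)-s(b,T)&&\text{for }T\subseteq\Sigma.\end{aligned}$$

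Let $\Delta_e$ be the sum of their absolute values. Define

$$F_v(T)=\frac{1+s(v,T)}2,\qquad p_v(\sigma)=\frac{F_v(\{\sigma\})}{\max\{1,\sum_{\sigma'}F_v(\{\sigma'\})\}},$$

$$P_e=\sum_\sigma p_a(\sigma)\,p_b(\pi_e(\sigma)),\qquad Q_e=2^{-|\Sigma|}\sum_Ts(b,T)^2.$$

Suppose $\Delta_e=0$. Then $F_a$ and $F_b$ are probability measures with mass functions $p_a$ and $p_b$, and $p_b$ is the image of $p_a$ under $\pi_e$. So $P_e=\sum_\sigma p_b(\sigma)^2$. For uniformly random $T$, the number $s(b,T)$ is the sum of the $p_b(\sigma)$ with independent uniform signs. Hence $Q_e=P_e$.

The functions $\Delta_e$, $P_e$, and $Q_e$ are continuous on a cube of dimension $2^{|\Sigma|+1}$, and their form depends on $e$ only through $\pi_e$. Thus $\Delta_e$ is bounded away from zero, uniformly in $e$, on the compact set where $Q_e-P_e\ge\eta$. Since $Q_e-P_e\le1$, there is an integer $\Lambda$, depending only on $\epsilon$, such that everywhere on the cube

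$$Q_e\le P_e+\eta+\Lambda\Delta_e. \tag{4.2}$$

With $e=(a,b)$ and $T$ independent and uniform, let

$$\Psi(s)=\mathbb E\,|s(b,T)|-\frac{\Lambda}{2\epsilon}\,\mathbb E\,\Delta_e.$$

This has the form (4.1), with $M$ depending only on $\epsilon$.

If a labeling satisfies every edge, set $s(v,T)=1$ when the label of $v$ lies in $T$, and $s(v,T)=-1$ otherwise. All the forms vanish, so $\Psi^*=1$.

Suppose instead that the value is at most $\eta$. For any $s$, label the vertices independently according to $p_v$, assigning any missing mass arbitrarily. This shows that $\mathbb EP_e\le\eta$. Using $|x|\le\epsilon/2+x^2/(2\epsilon)$ and (4.2), we obtain

$$\Psi(s)\le\frac\epsilon2+\frac{\mathbb E[Q_e-\Lambda\Delta_e]}{2\epsilon}\le\frac\epsilon2+\frac{2\eta}{2\epsilon}=\epsilon.$$

By Lemma 4.2, an algorithm with $(1-\alpha)(q+1+8M)<1-\epsilon$ would distinguish the two cases. The theorem follows with $C_\epsilon=1+8M$. ∎

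For two decision makers we start from MAXIMUM CUT. We use the following consequence of the results of Khot, Kindler, Mossel, and O'Donnell [10] and Mossel, O'Donnell, and Oleszkiewicz [13].

> Assume the Unique Games Conjecture. For every sufficiently small $\epsilon>0$, given a graph of total edge weight $1$, it is NP-hard to distinguish whether some partition into two sides leaves weight at most $\epsilon$ uncut, or every such partition leaves weight at least $\sqrt\epsilon/2$ uncut.

One application of Lemma 4.2 may decide the sides of only a few vertices. We therefore apply it repeatedly, following Trevisan's thresholding and recursion [21].

THEOREM 4.4. *Assume the Unique Games Conjecture and* P $\ne$ NP. *For all sufficiently large $q$,*

$$1-\frac1{q-1}\le\alpha_2([q])\le1-\frac1q+\frac{43(1+\ln q)}{q^{3/2}}.$$

*Proof.* The lower bound again follows from Theorem 3.2. Choose a rational $\delta$ with

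$$\frac{42(1+\ln q)}{\sqrt q}<\delta<\frac{43(1+\ln q)}{\sqrt q}.$$

For large $q$ we have $2/q<\delta<1$. Suppose some polynomial-time algorithm has ratio $\alpha=1-(1-\delta)/q$. Let $G$ have edge weights $W_{vv'}$ summing to $1$, and suppose some partition leaves weight at most $1/q$ uncut. We will find one which leaves less than $1/(2\sqrt q)$ uncut.

We assign sides to vertices in rounds, deleting each vertex once it is assigned. Suppose the remaining graph has total edge weight $r>1/q$. Put $M=\delta qr/20$ and

$$\Psi(s)=\frac1r\sum_{vv'\text{ remaining}}W_{vv'}\left(\frac{|s(v)|+|s(v')|}2-M\,|s(v)+s(v')|\right).$$

This has the form (4.1) with $n=2$. Restricting the good partition to the remaining graph shows that $\Psi^*\ge1-2M/(qr)=1-\delta/10$. Lemma 4.2 produces an $s$ with

$$\Psi(s)\ge1-\frac\delta{10}-(1-\delta)-\frac{1+8M}q\ge\frac\delta2-\frac1q>0.$$

For $\tau\in[0,1)$, let $\xi_\tau(v)=\operatorname{sign}s(v)$ if $|s(v)|>\tau$, and let $\xi_\tau(v)=0$ otherwise. Then

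$$\int_0^1|\xi_\tau(v)|\,d\tau=|s(v)|,\qquad\int_0^1|\xi_\tau(v)+\xi_\tau(v')|\,d\tau=|s(v)+s(v')|.$$

So $\Psi(s)=\int_0^1\Psi(\xi_\tau)\,d\tau$. There are at most $|V|+1$ distinct vectors $\xi_\tau$, and we can find one, say $\xi$, with $\Psi(\xi)>0$. In particular $\xi\ne0$.

Place each vertex with $\xi(v)\ne0$ on side $\xi(v)$ and delete it. Let $r'$ be the weight which remains. A deleted edge is cut if $\xi(v)+\xi(v')=0$. Since $\Psi(\xi)>0$, the other deleted edges have total weight at most

$$\sum_{vv'}W_{vv'}|\xi(v)+\xi(v')|<\frac1M\sum_{vv'}W_{vv'}\frac{|\xi(v)|+|\xi(v')|}2\le\frac{20}{\delta q}\cdot\frac{r-r'}r,$$

where the sums run over the edges present at the start of the round.

Stop when the remaining weight is at most $1/q$, and place the remaining vertices arbitrarily. In every round but the last, use $(r-r')/r\le\ln(r/r')$. These terms sum to at most $\ln q$, and the last round contributes at most $1$. The uncut weight is therefore at most

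$$\frac1q+\frac{20(1+\ln q)}{\delta q}\le\frac{21(1+\ln q)}{\delta q}<\frac1{2\sqrt q}.$$

Each round deletes a vertex, so the procedure takes polynomial time. On an arbitrary graph, reject if a round fails to give $\Psi(s)>0$ or if the final uncut weight is at least $1/(2\sqrt q)$. This decides the stated NP-hard problem with $\epsilon=1/q$, a contradiction. ∎

In Lemma 4.2, only the first decision maker needs exactly $q$ actions. The others need only an affine reading of their actions in $[-1,1]$ which includes both endpoints. Theorems 4.3 and 4.4 therefore also hold for fixed action sets $[q_1],\dots,[q_n]$, with $q=\min_iq_i$. The guarantee of [5] for concave rewards improves with the larger action set, whereas the optimal ratio is governed, to first order, by the smallest.

## 5. Conclusions

For nonnegative concave rewards, the largest hole in the action set determines how well large teams can be optimized in polynomial time. Solving the continuous problem and applying a fixed quantizer achieves the ratio $\rho(U)$, and no larger ratio holds for all team sizes unless P = NP. For $q$ equally spaced actions, the resulting loss of about $1/q$ is unavoidable already with three decision makers, and with two under the Unique Games Conjecture. We have not determined $\alpha_n([q])$ when both $n$ and $q$ are fixed. There it can exceed $\rho([q])$, as the ratio $1/2$ of [5] for $n=q=2$ shows.

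## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] P. Austrin, V. Guruswami, and J. Håstad, *$(2+\varepsilon)$-Sat is NP-hard*, SIAM J. Comput., 46 (2017), pp. 1554–1573.

[3] D. Bauso and R. Pesenti, *Team theory and person-by-person optimization with binary decisions*, SIAM J. Control Optim., 50 (2012), pp. 3011–3028.

[4] M. Bellare, O. Goldreich, and M. Sudan, *Free bits, PCPs, and nonapproximability—towards tight results*, SIAM J. Comput., 27 (1998), pp. 804–915.

[5] R. Cogill and S. Lall, *An approximation algorithm for the discrete team decision problem*, SIAM J. Control Optim., 45 (2006), pp. 1359–1368.

[6] P. R. de Waal and J. H. van Schuppen, *A class of team problems with discrete action spaces: Optimality conditions based on multimodularity*, SIAM J. Control Optim., 38 (2000), pp. 875–892.

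[7] U. Feige, *A threshold of $\ln n$ for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[8] B. Hajek, *Extremal splittings of point processes*, Math. Oper. Res., 10 (1985), pp. 543–556.

[9] S. Khot, *On the power of unique 2-prover 1-round games*, in Proc. 34th ACM Symposium on Theory of Computing, 2002, pp. 767–775.

[10] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?*, SIAM J. Comput., 37 (2007), pp. 319–357.

[11] S. Khot and D. Moshkovitz, *NP-hardness of approximately solving linear equations over reals*, SIAM J. Comput., 42 (2013), pp. 752–791.

[12] J. Marschak, *Elements for a theory of teams*, Management Science, 1 (1955), pp. 127–137.

[13] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, *Noise stability of functions with low influences: Invariance and optimality*, Ann. of Math., 171 (2010), pp. 295–341.

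[14] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, 2026.

[15] F. Pukelsheim and S. Rieder, *Efficient rounding of approximate designs*, Biometrika, 79 (1992), pp. 763–770.

[16] R. Radner, *Team decision problems*, Ann. Math. Statist., 33 (1962), pp. 857–881.

[17] P. Raghavendra, *Optimal algorithms and inapproximability results for every CSP?*, in Proc. 40th ACM Symposium on Theory of Computing, 2008, pp. 245–254.

[18] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[19] N. Saldi, C. D. Karıksız, M. Raginsky, and E. Chitambar, *Non-signaling approximations of stochastic team problems*, arXiv:1905.07162, 2019.

[20] N. Saldi, S. Yüksel, and T. Linder, *Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control*, arXiv:1511.04657, 2015.

[21] L. Trevisan, *Max Cut and the smallest eigenvalue*, SIAM J. Comput., 41 (2012), pp. 1769–1786.

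[22] J. Tsitsiklis and M. Athans, *On the complexity of decentralized decision making and detection problems*, IEEE Trans. Automat. Control, 30 (1985), pp. 440–446.
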